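# Near-tight square-root bounds for approximating attributed graph clustering via coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

Coarsening methods cluster an attributed graph by minimizing a loss that combines the fit of the cluster features with their smoothness on the coarsened graph. We determine, up to a factor $\log k$, how well the MAGC loss of Bhatia et al. (2024) can be minimized in polynomial time over hard assignments. The number of clusters $k$ and the loss weights are fixed, and the input is worst-case. Approximating the minimum within $c\sqrt k$ is NP-hard for large $k$, where $c>0$ is an absolute constant, even on unweighted graphs with two features per node. With $r$ extra clusters, the factor $c\sqrt{k/(r+1)}$ remains NP-hard whenever it exceeds one. Conversely, a randomized algorithm achieves expected ratio $O(\sqrt k\log k)$ in every feature dimension, and $1+\epsilon$ for a single feature, up to an additive error logarithmic in the size of the graph. The algorithm rests on a new rounding theorem for squared distances. The same arguments determine the approximability of 0-extension with squared distances up to a logarithmic factor.

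## 1 Introduction

Attributed graph clustering groups the nodes of a graph using both its edges and a feature vector at each node. Coarsening offers a natural formulation. Each cluster becomes a supernode with its own feature vector, which should be close to the features of its members and to those of adjacent supernodes.

Featured graph coarsening (FGC; Kumar et al., 2023) expresses these requirements as a squared fitting error and a Dirichlet energy, and uses a log-determinant to keep the coarsened graph connected. Bhatia et al. (2024) add modularity to obtain the MAGC loss. They state two guarantees: their algorithm converges to KKT points of a continuous relaxation, and exact minimizers over hard assignments are consistent under a degree-corrected block model. This leaves open how close an efficient algorithm can come to an exact minimizer.

Neighboring problems suggest that it should come close. The fitting error alone is the $k$-means cost, which has an approximation scheme for fixed $k$. If the centers are prescribed and edges pay distances rather than squared distances, the problem is metric labeling, which has a logarithmic approximation.

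In this study, we show that the best ratio for the MAGC loss is instead polynomial in $k$, with exponent exactly $1/2$.

**Key Contributions.** The results on the loss concern hard assignments, with $k$ and the weights fixed.

- **Lower bound.** For large $k$, a ratio of $c\sqrt k$ is NP-hard on connected unweighted graphs with features in $\mathbb R^2$. If the algorithm may use $k+r$ clusters, the ratio $c\sqrt{k/(r+1)}$ is NP-hard whenever it exceeds one (Theorem 3).
- **Upper bound.** A randomized polynomial-time algorithm achieves expected ratio $O(\sqrt k\log k)$, up to an additive $O(\log p)$ on graphs with $p$ nodes. For one feature the ratio is $1+\epsilon$, so the dimension in the lower bound is the smallest possible (Theorem 2).
- **Rounding of squared distances.** Distributions on any $k$-point metric space can be rounded to points at a loss of $O(\sqrt k\log k)$ in expected squared distance (Theorem 1). Some planar sets require $\Omega(\sqrt k)$, with no complexity assumption (Appendix C).

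**Notations.** $G=(V,E)$ is a connected simple graph with $p\ge k$ nodes and $e$ edges. Its Laplacian is $\Theta$ and its modularity matrix is $B$. The feature matrix $X\in\mathbb Q^{p\times n}$ has rows $x_i$. We write $f\lesssim f'$ if $f$ is at most an absolute constant times $f'$, and $\delta_a$ for the point mass at $a$.

## 2 Related Works

**Coarsening and $k$-Means.** The analyses of FGC and MAGC do not bound the computed loss in terms of the minimum. For fixed $k$, $k$-means is exactly solvable in fixed dimension (Inaba et al., 1994) and has an approximation scheme in every dimension (Kumar et al., 2004). Our lower bound therefore cannot be inherited from $k$-means.

**Metric Labeling and 0-Extension.** For metric edge costs, labeling has an $O(\log k)$ approximation (Kleinberg & Tardos, 2002; Fakcharoenphol et al., 2004). Its special case 0-extension has an $O(\log k/\log\log k)$ approximation (Fakcharoenphol et al., 2003). The hardness factors for these problems (Chuzhoy & Naor, 2004; Karloff et al., 2006; Chen & Zhu, 2026) are accordingly at most logarithmic.

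Squared distances do not form a metric. Replacing them by their shortest-path metric loses a factor of up to $k-1$, so the algorithms above give a ratio roughly linear in $k$. The semimetric bound of Kumar & Koller (2009) is quadratic in a relaxed triangle constant, which is already of order $k$ for equally spaced points on a line. On the line itself, the earthmover relaxation is exact (Chekuri et al., 2005). For squared distances on general point sets, we know of no earlier bound $O(k^{1-\epsilon})$, and no earlier polynomial hardness for 0-extension.

**Retraction and Extension.** Our reduction uses the no-rainbow constraint with constants, a form of the NP-complete problem of retracting a graph to a six-cycle (Feder et al., 1999). Haney et al. (2019) study approximate retraction to cycles under the maximum edge stretch. Our rounding borrows three ideas:

- random partitions at the scale of the distance to the target set (Lee & Naor, 2005);
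- exponential shifts and the bound on their near-ties (Miller et al., 2015);
- projection away from a random singular set of codimension two (Hardt & Lin, 1987).

The new ingredients are the two-scale planar construction of Section 5 and the nonlinear path potential of Section 4.

## 3 Background

### 3.1 The MAGC Loss

A *hard assignment* to $l$ clusters is a matrix $C\in\{0,1\}^{p\times l}$ with a single 1 in each row and no zero column. The rows of $X_C\in\mathbb R^{l\times n}$ are the *centers*. Row $y_i$ of $Y=CX_C$ is the center of node $i$. For $\alpha>0$ and $\beta,\gamma\ge0$, the loss of Bhatia et al. (2024), in the penalized form that their algorithm uses, is

$$
\mathcal L(C,X_C)=\mathcal E(CX_C)-\frac{\beta}{2e}\operatorname{tr}(C^TBC)-\gamma\log\det(C^T\Theta C+J),
$$

where $J=\frac1l\mathbf 1_{l\times l}$ and

$$
\mathcal E(Y)=\sum_{ij\in E}\|y_i-y_j\|^2+\frac\alpha2\sum_{i\in V}\|x_i-y_i\|^2 .
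$$

The first sum is the smoothness term $\operatorname{tr}(X_C^TC^T\Theta CX_C)$. We omit the optional sparsity penalty, which is constant on hard assignments. The case $\beta=0$ is the FGC loss.

**Lemma 1.** *For a hard assignment to at most $l$ clusters, $|\mathcal L-\mathcal E|\le\Lambda_l:=\beta+\gamma l\log(2e)$.*

*Proof.* Modularity lies in $[-1,1]$. The matrix $C^T\Theta C$ is the Laplacian of a connected multigraph, and $\det(C^T\Theta C+J)$ is the product of its nonzero eigenvalues. This product is at least 1 by the matrix-tree theorem. Each eigenvalue is at most the trace, which is at most $2e$. ∎

### 3.2 The Earthmover Relaxation

For distributions $\mu,\nu$ on a finite metric space $(T,d)$, let $W(\mu,\nu)^2$ be the least value of $\mathbb E\,d(b,b')^2$ over couplings of $b\sim\mu$ and $b'\sim\nu$. For a prescribed set of centers $T\subset\mathbb R^n$, the relaxation of Chekuri et al. (2005) is

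$$
\min_{(\mu_i)}\ \sum_{ij\in E}W(\mu_i,\mu_j)^2+\frac\alpha2\sum_{i\in V}\sum_{b\in T}\mu_i(b)\|x_i-b\|^2. \tag{1}
$$

This is a linear program in the distributions and their couplings. Its value is at most $\mathcal E(Y)$ for every $Y$ with rows in $T$.

### 3.3 Motivation and Problem Formulation

Whatever relaxation or network is used during training, a clustering method ends with a hard assignment. We therefore compare its output with $\mathcal L_k^*$, the minimum of $\mathcal L$ over hard assignments to $k$ clusters and all centers. Define $\mathcal E_k^*$ likewise. Splitting a cluster while keeping its center does not change $\mathcal E$, so $\mathcal E_k^*$ is also the minimum over all $Y$ with at most $k$ distinct rows. Throughout, $k\ge2$, and $k$ and the rational weights $\alpha,\beta,\gamma$ are fixed unless stated otherwise.

## 4 Proposed Method

We enumerate sets of centers, solve (1) for each, and round the solution. The rounding works in any metric space $(T,d)$ with at most $k$ points. It first replaces a distribution by a mixture of two points, and then chooses a position on a route between them.

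**Potentials and routes.** Put $g=\sqrt k$ and

$$
U(H,s)=H+gs^2+\min\{ks^2,\ s\sqrt H\}.
$$

The *value* of a walk in $T$ with step lengths $s_1,\dots,s_l$ is $H^{(l)}$, where $H^{(0)}=0$ and $H^{(j)}=U(H^{(j-1)},s_j)$. Let $H_a(b)$ be the least value of a walk from $a$ to $b$. The function $U$ is increasing in $H$ and satisfies $U(H,s)\ge H$. Hence the minimum is attained on a simple path, and Dijkstra's algorithm finds it. Set

$$
R_a(\mu)=\sum_{b\in T}\mu(b)H_a(b).
$$

This is positive unless $\mu=\delta_a$.

**Lemma 2.**

*(a) $R_a(\nu)\le U\big(R_a(\mu),W(\mu,\nu)\big)$ for all $a,\mu,\nu$.*

*(b) For every pair $a\ne a'$ one can compute a walk between them, called their route, such that $L=\sum_j s_j$ and $Q=\sum_j s_j^2$ satisfy, for every $\mu$,*

$$
L^2\le18\big(R_a(\mu)+R_{a'}(\mu)\big),\qquad Q\le\big(R_a(\mu)+R_{a'}(\mu)\big)/g .
$$

*Proof.* (a) Appending a step to an optimal walk gives $H_a(b')\le U(H_a(b),d(b,b'))$. Average this over an optimal coupling. By Cauchy–Schwarz, $\mathbb E\big[d(b,b')\sqrt{H_a(b)}\big]\le W(\mu,\nu)\sqrt{R_a(\mu)}$, and the claim follows.

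(b) A simple path of value $H$ has $\sum s_j^2\le H/g$. We claim that its length is at most $3\sqrt H$. Consider first the steps at which the minimum in $U$ is $ks_j^2$. There are fewer than $k$ of them, and their squares sum to at most $H/k$, so their total length is at most $\sqrt H$. Every other step satisfies

$$
H^{(j)}\ge\big(\sqrt{H^{(j-1)}}+s_j/2\big)^2,
$$

so these steps have total length at most $2\sqrt H$.

Now choose $b$ minimizing $H_a(b)+H_{a'}(b)$, and join the optimal paths from $a$ and from $a'$ at $b$. The minimum is at most the average $R_a(\mu)+R_{a'}(\mu)$, which gives both bounds. ∎

The parameter $g$ sets a trade-off. Raising it makes the routes finer, but it makes the potentials more sensitive to long steps. The two effects will cost $k/g$ and $g$, respectively.

**Selection of two points.** Let $q=\log(2k)$. Draw independent standard exponential variables $(\xi_a)_{a\in T}$, conditioned on all being at most $q$. For $\mu$ not a point mass, define the scores

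$$
\sigma_a=\xi_a-q\log R_a(\mu).
$$

Let $\sigma_{(1)}$ and $\sigma_{(3)}$ be the largest and third largest scores, with $\sigma_{(3)}=-\infty$ if $|T|<3$. Put

$$
v_a=\big(\sigma_a-\max\{\sigma_{(3)},\ \sigma_{(1)}-1\}\big)_+,\qquad \pi(\mu)=v/\|v\|_1. \tag{2}
$$

For each $\mu$, almost surely $v\ne0$. If $v=0$, let $\pi(\mu)$ be the point mass at a top scorer. In either case $\pi(\mu)$ is supported on at most two points. Set $\pi(\delta_a)=\delta_a$.

**Position on a route.** Orient each route, say from $a$ to $a'$. Divide $(0,1)$ into consecutive intervals of lengths

$$
\tfrac12\big(s_j/L+s_j^2/Q\big),
$$

and draw an independent uniform switching time in each. Let $\Psi((1-u)\delta_a+u\delta_{a'})$ be the point reached by the steps whose switching times are below $u$. In particular, $\Psi(\delta_a)=a$. The rounding map is $\Phi=\Psi\circ\pi$, with the same random draws for all nodes.

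> **Algorithm 1: Route rounding**
> 1. List the candidate center sets $T$ of Lemma 3.
> 2. For each $T$, solve (1), draw $\Phi$, and set $y_i=\Phi(\mu_i)$.
> 3. Return the solution of least $\mathcal E$, splitting clusters until there are exactly $k$.

**Approximation Analysis.**

**Theorem 1.** *For every metric space with at most $k$ points, $\Phi(\delta_a)=a$ for all $a$, and for all $\mu,\nu$,*

$$
\mathbb E\,d\big(\Phi(\mu),\Phi(\nu)\big)^2\le K\,W(\mu,\nu)^2,\qquad K\lesssim\sqrt k\log k .
$$

The proof is in Appendix A.

**Lemma 3.** *For fixed $\epsilon>0$, one can list in polynomial time sets of at most $k$ rational points, one of which contains the rows of some $Y$ with $\mathcal E(Y)\le(\sqrt5+2\epsilon)^2\mathcal E_k^*$. If $n=1$, then $\sqrt5$ can be replaced by 1.*

The proof is in Appendix B.

**Theorem 2.** *For fixed $k,\alpha,\beta,\gamma$ and any feature dimension, Algorithm 1 runs in randomized polynomial time. Its output satisfies*

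$$
\mathbb E\,\mathcal E\le\rho\,\mathcal E_k^*,\qquad \mathbb E\,\mathcal L\le\rho\,\mathcal L_k^*+(\rho+1)\Lambda_k,
$$

*where $\rho\lesssim\sqrt k\log k$. For $n=1$ and any fixed $\epsilon>0$, a variant achieves $\rho=1+\epsilon$.*

*Proof.* By Theorem 1, rounding multiplies the edge terms of (1) by at most $K$ in expectation. For a fitting term, let $a\in T$ be nearest to $x_i$, so that $\|a-b\|\le2\|x_i-b\|$ for all $b\in T$. Applying Theorem 1 to $\delta_a$ and $\mu_i$ gives

$$
\mathbb E\|x_i-\Phi(\mu_i)\|^2\le2\|x_i-a\|^2+2K\sum_b\mu_i(b)\|a-b\|^2\le(2+8K)\sum_b\mu_i(b)\|x_i-b\|^2 .
$$

Lemma 3 with $\epsilon=1$ now gives the bound on $\mathcal E$, and Lemma 1 gives the bound on $\mathcal L$.

For $n=1$, use the rounding of Chekuri et al. (2005): draw one uniform $u\in(0,1)$ and assign each node the $u$-quantile of $\mu_i$. The quantile coupling is optimal for squared distance on the line, so the expected cost equals the value of (1). Apply Lemma 3 with a sufficiently small $\epsilon$. ∎

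**Complexity Analysis.** The list has size $p^{O(k^2)}$ times a polynomial in the input length. Each linear program has $O(ek^2)$ variables. For prescribed centers, the time is polynomial in $k$ as well. Appendix B treats finite precision.

## 5 Hardness of Approximation

We use the following form of the PCP theorem.

**Lemma 4** (Arora et al., 1998). *There is a constant $\epsilon_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas with $N$ clauses from those in which every assignment violates at least $\epsilon_0N$ clauses.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\alpha>0$, $\beta,\gamma\ge0$ and integers $k\ge2$, $r\ge0$ such that $\rho:=c\sqrt{k/(r+1)}>1$. Given a connected simple graph with features in $\mathbb R^2$ and a number $\tau>0$, it is NP-hard to distinguish between these cases:*

- *$0<\mathcal L_k^*\le\tau$;*
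- *every hard assignment to at most $k+r$ clusters, with any centers, has $\mathcal L>\rho\tau$.*

The instances have $\tau=\Omega(p)$, so allowing the additive error of Theorem 2 does not help.

*Proof.* We force the centers onto the three sides of a triangle whose corners are cut off. A long path in the graph can slide cheaply along one side, but it pays heavily to cross a missing corner. A lighter edge can cross a corner cheaply, but it pays heavily to cross the triangle. These two tests together express a hard constraint.

**Step 1: No-rainbow constraints.** Symbols take colors in $\mathbb Z_3$, and three constants $\mathbf0,\mathbf1,\mathbf2$ have their own colors. A triple of symbols is *violated* if its colors are all different. A symbol of *type* $t$ encodes the bit 0 by color $t$ and the bit 1 by color $t+1$. We use three facts.

1. The triple $(u,\mathbf t,\mathbf{t+1})$ forces $u$ to have color $t$ or $t+1$.
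2. For $u,u'$ of types $t,t+1$, the triple $(u,u',\mathbf t)$ excludes exactly the bits $(1,1)$, and $(u,u',\mathbf{t+2})$ excludes exactly $(0,0)$. Together they force opposite bits.
3. A triple of types $0,1,2$ is violated exactly when its three bits are equal.

A *chain* consists of symbols $u_0,\dots,u_5$, where $u_j$ has type $j\bmod3$, together with the 16 triples from facts 1 and 2 that enforce the types and make consecutive bits opposite. It supplies both the bit of $u_0$ and its negation in each type.

Take a formula as in Lemma 4, and give each of its variables a symbol of type 0. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds exactly when, for some bit $z$, neither $(\ell_1,\ell_2,z)$ nor $(\bar z,\ell_3,0)$ has three equal entries. The *gadget* of the clause has a new chain starting at each of its three variables, and one starting at a new symbol $z$. It also has the two corresponding triples from fact 3, with $\mathbf2$ representing the last 0.

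A gadget has 66 triples. Its new symbols can be colored with no violation exactly when its variables encode bits that satisfy the clause. Each of its symbols lies in one of its triples that contains a constant.

**Step 2: The triangle.** Put

$$
h=r+1,\qquad m=\big\lfloor(k/(3h))^{1/4}\big\rfloor,\qquad \omega=hm^2,\qquad D=hm^3,\qquad M=hm^4 .
$$

For small enough $c$, the condition $\rho>1$ implies $m\ge100$. The parameters satisfy

$$
\omega M=D^2,\qquad M^2/\omega=D^2/h,\qquad M=mD. \tag{3}
$$

Define three segments, called *sides*:

$$
S_0=\{(s,0)\},\qquad S_1=\{(0,s)\},\qquad S_2=\{(s,M-s)\},\qquad D\le s\le M-D .
$$

Distinct sides are at distance at least $D$, and any two have endpoints within $\sqrt2D$ of each other. No point $(y_1,y_2)$ is within $M/4$ of all three sides, since that would give

$$
M\le|y_1|+|y_2|+|M-y_1-y_2|\le(2+\sqrt2)M/4 .
$$

The sides contain at most $3M\le k$ integer points. Add points of the form $(D+j/k,0)$, with $1\le j<k$, to obtain a set $T$ of exactly $k$ points. They are pairwise at distance at least $1/k$.

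**Step 3: The graph.** We first build a template. It has one *pin* for each point of $T$, with that point as its feature. The constant $\mathbf t$ is the pin at a chosen integer point of $S_t$. Every other symbol is a new node. For each triple, add a *hub* adjacent to three new *ports*, and join each port to its symbol by a new path of $M$ edges. All nodes other than pins have feature 0.

Set

$$
\kappa=k+\lceil\alpha M^3\rceil,\qquad w=\omega\kappa^2,\qquad \kappa'=\omega\kappa+\lceil18k^2NwM^2/\alpha\rceil .
$$

Replace each hub by $\kappa$ copies, each pin by $\kappa'$ copies, and each other node by $\omega\kappa$ copies. Replace each edge by a complete bipartite graph. Finally, run one connecting path through all copies of the pins, one pin after another. The resulting graph $G$ is simple and connected, and it has $O(N)$ nodes.

The *weight* of a template node or edge is its number of copies. Hub edges have weight $w$. Path edges have weight $\omega w$, except that those incident to a pin have weight at least $\omega w$.

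**Step 4: Completeness.** Suppose the formula is satisfiable, and color the symbols with no violation. Use the centers $T$, and place all copies of a template node together. Place each pin at its feature, and each symbol of color $t$ at the feature of $\mathbf t$.

A triple uses at most two sides. Choose two sides covering its colors, and endpoints of these sides within $\sqrt2D$ of each other. Place each port at the chosen endpoint of its side, and the hub at either endpoint. Along each path, stay still on the first edge and then move to the port through consecutive integer points of the side. This takes at most $M-2D$ moves, each of squared length at most 2.

The costs for one triple are as follows.

- The paths cost at most $6M\omega w=6wD^2$, by (3).
- The hub edges cost at most $6wD^2$.
- There are at most $4M$ template nodes, and their fitting terms total at most $4M\cdot\omega\kappa\cdot\alpha M^2/2\le2w$.

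The connecting path costs at most $2kM^2\le wD^2$. Therefore

$$
\mathcal E_k^*\le(66\cdot14+1)NwD^2=925\,NwD^2. \tag{4}
$$

**Step 5: Soundness.** Let $\theta=\epsilon_0NwM^2/400$, and suppose a solution with at most $k+r$ centers has $\mathcal E<\theta$. We find an assignment that violates fewer than $\epsilon_0N$ clauses.

Choose one copy of each template node, independently and uniformly. The expected weighted cost of the resulting placement of the template is at most $\mathcal E$. Fix a choice of weighted cost below $\theta$.

By the definition of $\kappa'$, each pin is placed within $1/(3k)$ of its feature. The pins therefore use $k$ distinct centers, which we call *anchored*. At most $r$ centers remain, and we call them *free*. Color each symbol $u$ by the index $\operatorname{col}(u)$ of a side nearest to $y_u$. The constants receive their own colors.

Call a gadget *cheap* if its edges cost less than $wM^2/400$ in total. Gadgets share no edges, so fewer than $\epsilon_0N$ of them are not cheap. Fix a cheap gadget. Each of its ports is within $M/20$ of its hub. By (3), the step lengths on each of its paths satisfy

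$$
\sum_j s_j^2<\frac{D^2}{400h}.
$$

Consider a subpath whose interior nodes all have free centers. Erasing loops from its sequence of centers leaves at most $r+1=h$ of the original steps. By Cauchy–Schwarz, its two ends are placed within $D/20$ of each other. In particular, successive anchored centers on a path belong to the same side.

There are thus two possibilities for the path from a symbol $u$ to its port $u'$.

- It has no anchored center. Then $\|y_u-y_{u'}\|\le D/20$.
- It has an anchored center. Then $y_u$ and $y_{u'}$ are both within $D/20+1<D/2$ of a single side, which must be $S_{\operatorname{col}(u)}$.

Write $f$ for the distance to the union of the sides. In both cases,

$$
f(y_u)\le f(y_{u'})+D,\qquad \operatorname{dist}(y_{u'},S_{\operatorname{col}(u)})\le f(y_u)+D. \tag{5}
$$

A constant has $f\le D$, so its ports have $f\le2D$. The other ports of the same triple then have $f\le2D+M/10$. Every symbol of the gadget lies in such a triple, so by (5) it has $f\le3D+M/10$.

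Applying (5) once more, every hub of the gadget is within

$$
4D+3M/20<M/4
$$

of the side of each of its three symbols. By Step 2, these sides cannot all be different. Hence no triple of a cheap gadget is violated. Setting a variable to true exactly when its color is 1 satisfies every clause whose gadget is cheap.

**Step 6: The full loss.** By Lemma 1, $|\mathcal L-\mathcal E|=O(\log N)$ for all solutions with at most $k+r$ clusters. We may take $N$ large by repeating the formula. Put $\tau=1000NwD^2$.

If the formula is satisfiable, (4) gives $\mathcal L_k^*\le\tau$. Moreover, a solution with $k$ centers and $\mathcal E<\theta$ has only anchored centers, all at distance at least 1 from the origin. The fitting terms of the hubs then give $\mathcal E_k^*\ge\min\{\theta,\alpha N/2\}$, so $\mathcal L_k^*>0$.

In the other case of Lemma 4, Step 5 gives $\mathcal L\ge\theta/2$ for every solution with at most $k+r$ clusters. Finally,

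$$
\frac{\theta}{2\tau}=\frac{\epsilon_0m^2}{8\cdot10^5}>c\sqrt{\frac k{r+1}}
$$

for a small enough absolute constant $c$. ∎

In *squared 0-extension*, the input is a graph with nonnegative edge weights $w_{ij}$ and a metric $d$ on $k$ of its nodes, called terminals. The task is to assign each node $i$ a terminal $y_i$, with each terminal assigned to itself, so as to minimize $\sum_{ij}w_{ij}d(y_i,y_j)^2$.

**Corollary 1.** *Squared 0-extension has a randomized $O(\sqrt k\log k)$ approximation in time polynomial in the input, including $k$. For every large fixed $k$, it is NP-hard to approximate within $c\sqrt k$, even for terminals in the Euclidean plane.*

*Proof.* For the algorithm, minimize $\sum w_{ij}W(\mu_i,\mu_j)^2$ with point masses at the terminals, and apply Theorem 1. For hardness, use the weighted template with $r=0$ and the pins as terminals. Steps 4 and 5 apply without the fitting terms. ∎

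## 6 Discussion

**Performance.** For worst-case inputs, the guarantee of convergence to a KKT point can be replaced by a global one, and its ratio is $k^{1/2+o(1)}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time method that outputs a hard assignment has a smaller exponent. This includes block majorization-minimization and graph neural networks trained for polynomial time. The obstruction comes from the fitting and smoothness terms, so it applies equally to FGC.

**Efficiency.** Algorithm 1 serves to locate the threshold. Its enumeration of centers is too expensive for practical use, although the rounding step is polynomial in all parameters.

**Limitations.** A factor $\log k$ separates the two bounds, and we do not show that the dependence on $r$ is tight. The constant $c$ is small, so Theorem 3 describes growth in $k$ and gives no useful number for a handful of clusters. The results concern the loss of hard assignments. They do not address the minimum of the continuous relaxation or label recovery in random models.

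# Appendix

## A Proof of Theorem 1 (Rounding)

The identity $\Phi(\delta_a)=a$ holds by definition. Write $F(\mu)^2=\min_aR_a(\mu)$.

### A.1 Locality

Suppose $\mu$ is not a point mass and $a$ is in the support of $\pi(\mu)$. Then

$$
q-q\log R_a(\mu)\ge\sigma_a\ge\sigma_{(1)}-1\ge-q\log F(\mu)^2-1 .
$$

Since $q\ge1$ and $\exp(2)<8$, this gives

$$
R_a(\mu)\le8F(\mu)^2. \tag{6}
$$

The bound (6) also holds for point masses.

By Lemma 2(b), the route used by $\Phi(\mu)$ has length $\lesssim F(\mu)$. By the same lemma, each point in the support of $\pi(\mu)$ is at distance $\lesssim\sqrt{R_b(\mu)}$ from any $b\in T$. Hence, for every outcome of the random draws,

$$
d(\Phi(\mu),b)^2\lesssim R_b(\mu)\qquad\text{for all }b\in T. \tag{7}
$$

### A.2 Stability of the selection

Let $\Gamma=\min\{1,\sigma_{(1)}-\sigma_{(3)}\}$ for the scores of $\mu$. We claim that

$$
\Pr[\Gamma\le t]\le2t^2\qquad(0<t<1). \tag{8}
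$$

This is trivial if $|T|<3$. Otherwise, first take the $\xi_a$ without conditioning. Fix a pair $\{a,a'\}$, condition on all other scores, and let $Z$ be their maximum. A shifted standard exponential variable satisfies

$$
\Pr[Z<\sigma_a\le Z+t]\le t\Pr[\sigma_a>Z].
$$

So the probability that $\sigma_a$ and $\sigma_{a'}$ both lie in $(Z,Z+t]$ is at most $t^2$ times the probability that they are the top two scores. Summing over pairs gives the bound $t^2$. The event that all $\xi_a\le q$ has probability at least $1-k\exp(-q)=1/2$, and (8) follows.

Now suppose that neither $\mu$ nor $\nu$ is a point mass. Put

$$
\Delta=q\max_a\left|\log\frac{R_a(\nu)}{R_a(\mu)}\right|,\qquad \ell=\|\pi(\mu)-\pi(\nu)\|_1 .
$$

On passing from $\mu$ to $\nu$, each score and the threshold in (2) move by at most $\Delta$. The two vectors $v,v'$ have at most four nonzero coordinates between them, so $\|v-v'\|_1\le8\Delta$. Since $\|v\|_1\ge\Gamma$,

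$$
\ell\le\frac{2\|v-v'\|_1}{\|v\|_1}\le\frac{16\Delta}{\Gamma}.
$$

By (8), $\mathbb E\,\Gamma^{-7/4}\lesssim1$. Together with $\ell\le2$, this yields

$$
\mathbb E\,\ell\lesssim\Delta,\qquad \mathbb E\,\ell^2\lesssim\min\{\Delta,\Delta^{7/4}\}. \tag{9}
$$

### A.3 Stability along a route

Fix a route and two parameters $u,u'\in[0,1]$. Let $P_j$ be the probability that the $j$-th switching time falls between them. The $j$-th interval has length at least $s_j/(2L)$ and at least $s_j^2/(2Q)$. Therefore

$$
\sum_j s_jP_j\le2L|u-u'|,\qquad \sum_j s_j^2P_j\le2Q|u-u'| .
$$

The distance between the two positions is at most the total length of the steps that switch between $u$ and $u'$. By independence, its mean square is at most

$$
\Big(\sum_js_jP_j\Big)^2+\sum_js_j^2P_j\le4L^2|u-u'|^2+2Q|u-u'|. \tag{10}
$$

### A.4 Combining the estimates

By symmetry, assume $F:=F(\mu)\le F(\nu)$. Write $W=W(\mu,\nu)$, and choose $b$ with $R_b(\mu)=F^2$.

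**Case 1: $F^2\le gW^2$.** Lemma 2(a) gives $R_b(\nu)\le F^2+gW^2+WF\le3gW^2$. Applying (7) to both $\mu$ and $\nu$ gives $d(\Phi(\mu),\Phi(\nu))^2\lesssim gW^2$.

**Case 2: $F^2>gW^2$.** Neither distribution is a point mass. Put $\eta=W/F$, so that $g\eta^2<1$. All values $R_a(\mu)$ and $R_a(\nu)$ are at least $F^2$. By Lemma 2(a), each ratio $R_a(\nu)/R_a(\mu)$ and its inverse are at most

$$
1+g\eta^2+\min\{k\eta^2,\eta\}\le3 .
$$

Consequently,

$$
\Delta\le\Delta_1+\Delta_2,\qquad \Delta_1=qg\eta^2,\qquad \Delta_2=q\min\{k\eta^2,\eta\}.
$$

By (6) and Lemma 2(b), every route between points in the supports of $\pi(\mu)$ and $\pi(\nu)$ has $L^2\lesssim F^2$ and $Q\lesssim F^2/g$. We claim that

$$
\mathbb E\big[d(\Phi(\mu),\Phi(\nu))^2\mid\xi\big]\lesssim F^2\big(\ell^2+\ell/g\big). \tag{11}
$$

There are three possibilities.

- The union of the supports has at most two points. Then (10) applies with $|u-u'|=\ell/2$.
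- The supports are $\{a,a'\}$ and $\{a,a''\}$ with $a'\ne a''$. Compare each output with $a$ using (10). Both parameter changes are at most $\ell$.
- The supports are disjoint. Then $\ell=2$, and (7) at the point $b$ gives the claim.

It remains to take expectations in (11). For the second term, (9) and $k=g^2$ give

$$
F^2\,\mathbb E\,\ell/g\lesssim q(g+k)W^2/g\le2qgW^2 .
$$

For the first term, note that $\min\{\Delta,\Delta^{7/4}\}\le2\Delta_1+(2\Delta_2)^{7/4}$. Also,

$$
\min\{k\eta^2,\eta\}\le(k\eta^2)^{1/7}\eta^{6/7}=k^{1/7}\eta^{8/7}.
$$

Thus (9) gives

$$
F^2\,\mathbb E\,\ell^2\lesssim\big(qg+q^{7/4}k^{1/4}\big)W^2\lesssim qgW^2 .
$$

Since $qg=\sqrt k\log(2k)$, the theorem follows. ∎

## B Proof of Lemma 3 (Candidate Centers)

If the features take at most $k$ values, put this set on the list. This covers the case $\mathcal E_k^*=0$. Suppose now that $\mathcal E_k^*>0$.

For a fixed assignment, the optimal centers solve the nonsingular rational system

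$$
\Big(C^TC+\frac2\alpha C^T\Theta C\Big)X_C=C^TX .
$$

Hence $\mathcal E_k^*$ has polynomial bit length. Among polynomially many powers of two, one value $\lambda$ satisfies $\sqrt{\mathcal E_k^*}\le\lambda\le2\sqrt{\mathcal E_k^*}$.

Take an optimal solution with centers $t_1,\dots,t_k$. In cluster $a$, let $z_a$ be a feature vector nearest to $t_a$. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(z_1,\dots,z_k)$.

Replacing each $t_a$ by $\Pi t_a$ does not increase the edge terms. For a node $i$ in cluster $a$, we have $\operatorname{dist}(x_i,\mathcal V)\le\|x_i-z_a\|\le2\|x_i-t_a\|$. Therefore

$$
\|x_i-\Pi t_a\|^2=\operatorname{dist}(x_i,\mathcal V)^2+\|\Pi(x_i-t_a)\|^2\le5\|x_i-t_a\|^2 .
$$

The projected solution has $\mathcal E\le5\mathcal E_k^*$. If $n=1$, take $\mathcal V=\mathbb R$ instead, and nothing is lost.

In both cases, $\|\Pi t_a-z_a\|\le\|t_a-z_a\|\le\lambda\sqrt{2/\alpha}$. Cover the ball of this radius around $z_a$ in $\mathcal V$ by a rational grid of covering radius at most

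$$
\zeta=\frac{\epsilon\lambda}{\sqrt{4e+\alpha p}} .
$$

Using a rational orthogonal basis of $\mathcal V$, this takes $p^{O(k)}$ points. The quantity $\sqrt{\mathcal E(Y)}$ is the Euclidean norm of an affine function of $Y$. So moving each center to a nearest grid point raises it by at most $\zeta\sqrt{4e+\alpha p}=\epsilon\lambda\le2\epsilon\sqrt{\mathcal E_k^*}$.

Enumerating $\lambda$, the tuple $(z_a)$ and the grid points gives the required list. ∎

**Finite precision.** In the construction of $\Phi$, replace each step length $s$ by a rational number in $[s,2s]$, replace $g$ by $\lceil\sqrt k\rceil$, and round a positive $\sqrt H$ up to a power of two. The update $U$ remains monotone, and only the constants in Lemma 2 and Appendix A change. All potentials and interval lengths are then rational, of polynomial bit length.

What remains is to compute (2) and compare it with the switching times. By (8) and the uniformity of those times, working with $b$ bits reproduces the exact output except with probability $2^{\mathrm{poly}-\Omega(b)}$, where $\mathrm{poly}$ is a polynomial in the input length. When $\mathcal E_k^*>0$, every labeling by a listed set costs at most $2^{\mathrm{poly}}\mathcal E_k^*$. Polynomially many bits therefore suffice.

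## C An Unconditional Lower Bound for Rounding

**Proposition 1.** *For every large $k$, there is a $k$-point set $T\subset\mathbb R^2$ on which any random map $\Phi$ with $\Phi(\delta_a)=a$ and $\mathbb E\,d(\Phi(\mu),\Phi(\nu))^2\le K\,W(\mu,\nu)^2$ for all $a,\mu,\nu$ has $K\gtrsim\sqrt k$.*

*Proof.* Use the set $T$ and the weighted template of Section 5 with $r=0$, for the unsatisfiable formula consisting of all eight clauses on three variables.

Each triple has a distribution over non-violating colorings in which every nonconstant symbol carries a uniform bit. For a triple from fact 1 this is immediate. For the other triples, give the first two symbols opposite uniform bits, and give the third an independent uniform bit if it is not a constant.

Apply the placement of Step 4 to each such coloring. This defines a distribution $\mu_i$ at every template node, with point masses at the pins. The distribution of a symbol is the same in all triples that contain it. The placements also couple adjacent nodes, and there are a bounded number of triples, so

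$$
\sum_{ij}w_{ij}W(\mu_i,\mu_j)^2\lesssim wD^2 .
$$

The labeling $y_i=\Phi(\mu_i)$ fixes the pins. Since the formula is unsatisfiable, Step 5 shows that some gadget is not cheap. The edge cost of this labeling is therefore always at least $wM^2/400$. Taking expectations gives $K\gtrsim M^2/D^2=m^2\gtrsim\sqrt k$. ∎
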